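\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bgamma}{\bm\gamma}
\newcommand{\bet}{\bm\eta}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
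\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{An Elementary Proof of Asymptotic Normality of MM-estimators
with Auxiliary Scale and Structured Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Lopuha\"a's theorem on the joint limiting distribution of
MM-estimators for the regression parameter and for the direction of the variance components,
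in balanced linear models with elliptical errors.
In coordinates given by trace-free matrices the minimization problem is unconstrained,
and the covariance block of its expected Hessian is a multiple of the identity.
The theorem then follows from one Taylor expansion, the law of large numbers,
and the central limit theorem.
No empirical process theory is involved.
The proof does not need a rate of convergence for the auxiliary scale, a moment of the response,
or bounded variation of the weight function.
It also yields the influence function, the limiting distribution of the variance components,
and an extension to non-linear covariance structures.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In linear mixed effects models and other models for repeated measurements,
the covariance matrix of the response is a known function of a few variance components.
One would like to estimate these components, along with the regression parameter,
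in a way that resists outliers and loses little efficiency for normal data.
The MM-estimators of Yohai~\cite{yohai} achieve this in multiple regression,
by using one loss function for a robust scale and another for the final fit.

Tatsuoka and Tyler~\cite{tt} carried this construction over to multivariate location and shape,
see also Salibi\'an-Barrera \emph{et al}~\cite{svw},
and Kudraszow and Maronna~\cite{km} did so for multivariate regression.
Lopuha\"a~\cite{lop} treats general balanced linear models with a structured covariance.
His efficiency statements rest on Theorem~8 in~\cite{lop}, which we regard as the main theorem of that paper.
It says that at elliptical distributions the estimators of regression and of the direction
of the variance components are asymptotically independent and normal, and it gives their limiting variances.

The proof in~\cite{lop}, which is the only one we know of, passes through two propositions and seven lemmas.
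A Lagrange multiplier is eliminated, and the linear dependence of the resulting equations is removed
by subtracting the constraint.
The new equations are differentiated in Kronecker product form,
and the derivative is inverted with the Sherman--Morrison formula.
The remainder term is controlled by a stochastic equicontinuity lemma from the work of
Lopuha\"a \emph{et al}~\cite{lgr} on S-estimators,
which also supplies bounds on derivatives and part of the variance calculation.

We give a proof that needs none of these steps. It is based on three observations.
First, the constraint can be solved explicitly, with a linear space of trace-free matrices as parameter set.
On this space the expected Hessian and the variance of the score are scalars,
and a single calculation along a line produces both, together with their regression counterparts.
Second, the Hessian has an integrable bound, so that the law of large numbers controls the remainder.
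Third, the score at the true parameter is centered for \emph{every} value of the scale.
Since the scale is one-dimensional, the effect of estimating it is bounded by an integral
of centered averages over a short interval.

The ingredients have a history.
The Taylor argument is the classical one of Cram\'er~\cite{cramer},
see van der Vaart~\cite[Section~5.6]{vdv}.
Yohai~\cite{yohai} used it for univariate responses, with a scale that is merely consistent.
Kudraszow and Maronna~\cite[Remark~4]{km} also note that their regression estimator
needs no rate for the initial estimators.
Expansions of a scatter criterion in standardized matrix directions appear in
D\"umbgen \emph{et al}~\cite{dps}, and Ciobotaru and Mazza~\cite{cm} prove a central limit theorem
for M-estimators of scatter in the space of trace-free matrices.
Paindaveine~\cite{pain} showed that normalizing by the determinant makes shape orthogonal to scale,
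and Lopuha\"a~\cite{lopproj} explains the limiting variances of structured covariance estimators by a projection.
Our contribution is to combine these ideas into a direct proof for MM-estimators with a structured covariance.

Sections~\ref{sec:model} and~\ref{sec:def} describe the model and the estimators,
and Section~\ref{sec:score} introduces the coordinates.
The theorem is stated in Section~\ref{sec:normal}, and Section~\ref{sec:IF} deals with the influence function.
All proofs are in Section~\ref{sec:supp}, and they use no result from the papers cited above.
The other topics of~\cite{lop} (existence, consistency, breakdown point, and non-elliptical distributions)
are not revisited.

\section{Balanced linear models with elliptical errors}
\label{sec:model}
Let $\bs_i=(\by_i,\bX_i)$, $i=1,\ldots,n$, be independent copies of
$\bs=(\by,\bX)\in\R^k\times\R^{k\times q}$, with distribution~$P$.
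A covariance structure assigns a symmetric $k\times k$ matrix $\bV(\btheta)$ to each
$\btheta\in\Theta\subset\R^l$.
We write $|\bC|$ for the determinant, and matrices carry the inner product
$\langle\bB,\bC\rangle=\tr(\bB^T\bC)$ and the corresponding norm.
We impose the following conditions on $P$.
\begin{itemize}
\item[(E)]
For some $(\bbeta^*,\btheta^*)\in\R^q\times\Theta$, with $\bSigma=\bV(\btheta^*)$ positive definite,
and some function $m$, the density of $\by$ given $\bX$ is
$|\bSigma|^{-1/2}m\big((\by-\bX\bbeta^*)^T\bSigma^{-1}(\by-\bX\bbeta^*)\big)$.
\item[(X)]
$\E\|\bX\|^2<\infty$ and $\bJ=\E[\bX^T\bSigma^{-1}\bX]$ is non-singular.
\end{itemize}
Let $\bz=\bSigma^{-1/2}(\by-\bX\bbeta^*)$ and $\bu=\bz/\|\bz\|$.
Under (E), the variables $\bX$, $\|\bz\|$, and $\bu$ are independent, and $\bu$ is uniform on the unit sphere.
On the covariance structure we impose the following.
\begin{itemize}
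\item[(V)]
$\bV(\btheta)=\sum_{j=1}^l\theta_j\bL_j$, for linearly independent symmetric matrices $\bL_1,\ldots,\bL_l$,
and $\bgamma^*=\btheta^*/|\bSigma|^{1/k}$ is an interior point of $\Theta$.
\end{itemize}
Variance components models, Toeplitz covariances, and unstructured covariances are of this linear form.
We write
\begin{equation}
\label{def:Q}
\bL=\big[\vc(\bL_1)\;\cdots\;\vc(\bL_l)\big],
\qquad
\bQ=\bL^T(\bSigma^{-1}\otimes\bSigma^{-1})\bL.
\end{equation}

\section{Definitions}
\label{sec:def}
Let $d(\bs;\bbeta,\bC)=\{(\by-\bX\bbeta)^T\bC^{-1}(\by-\bX\bbeta)\}^{1/2}$,
and let $\Pn f$ denote the average of $f(\bs_1),\ldots,f(\bs_n)$.
Given loss functions $\rho_0$ and $\rho_1$ and a constant $b_0$,
the MM-estimators of~\cite{lop} are computed in three stages.
\begin{description}
\item[Stage 1.]
Compute initial estimators $(\bbeta_{0,n},\btheta_{0,n})$.
\item[Stage 2.]
Find $\sigma_n>0$ such that
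\begin{equation}
\label{def:scale}
\Pn\,\rho_0\left(
\frac{d\big(\bs;\bbeta_{0,n},\bV(\btheta_{0,n})/|\bV(\btheta_{0,n})|^{1/k}\big)}{\sigma_n}
\right)=b_0.
\end{equation}
\item[Stage 3.]
Take a local minimum $(\bbeta_{1,n},\bgamma_n)$ of
\begin{equation}
\label{def:Rn}
R_n(\bbeta,\bgamma)=\Pn\,\rho_1\left(\frac{d(\bs;\bbeta,\bV(\bgamma))}{\sigma_n}\right)
\end{equation}
on $\mathfrak{D}=\{(\bbeta,\bgamma)\in\R^q\times\Theta:
\bV(\bgamma)\text{ positive definite},\ |\bV(\bgamma)|=1\}$.
The variance components are estimated by the solution of $\bV(\btheta)=\sigma_n^2\bV(\bgamma_n)$,
which under (V) is $\btheta_{1,n}=\sigma_n^2\bgamma_n$.
\end{description}
In~\cite{lop} the local minimum must also be at least as good as the initial fit, which plays no role here.
Replacing $\Pn$ by $P$ defines functionals $\sigma(P)$, $\bbeta_1(P)$, and $\bgamma(P)$.
The only condition we need on $\rho_1$ is the following.
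\begin{itemize}
\item[(R)]
$\rho_1$ is even, twice continuously differentiable, and constant on $[c_1,\infty)$ for some $c_1>0$.
\end{itemize}
Put $c_\sigma=|\bSigma|^{1/(2k)}/\sigma(P)$ and $r=c_\sigma\|\bz\|$.
In the notation of~\cite{lop}, the limiting variances involve the scalars
\begin{equation}
\label{def:constants}
\begin{gathered}
\alpha_1=\E\left[\Big(1-\frac1k\Big)\frac{\rho_1'(r)}{r}+\frac{\rho_1''(r)}{k}\right],
\qquad
\gamma_1=\frac{\E[\rho_1''(r)r^2+(k+1)\rho_1'(r)r]}{k+2},\\
\sigma_1=\frac{k\,\E[\rho_1'(r)^2r^2]}{(k+2)\gamma_1^2}.
\end{gathered}
\end{equation}

\section{Score equations in local coordinates}
\label{sec:score}
In this section we assume (E), (X), and (V).
The linear map $\bM(\btheta)=\bSigma^{-1/2}(\sum_j\theta_j\bL_j)\bSigma^{-1/2}$ is one-to-one on $\R^l$, and
\begin{equation}
\label{eq:M}
\bM(\btheta^*)=\bI,
\qquad
\|\bM(\btheta)\|^2=\btheta^T\bQ\btheta.
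\end{equation}
Let $\cT$ be the space of trace-free matrices in the range of $\bM$,
that is, the orthogonal complement of $\bI$ in that range.
Let $\cT_+$ be the open set of $\bH\in\cT$ for which $\bI+\bH$ is positive definite.
For positive definite $\bV(\btheta)$ and for $\bH\in\cT_+$, define the smooth maps
\[
\bh(\btheta)=\frac{k\,\bM(\btheta)}{\tr\,\bM(\btheta)}-\bI,
\qquad
\bg(\bH)=\frac{\btheta^*+\bM^{-1}(\bH)}{|\bSigma|^{1/k}|\bI+\bH|^{1/k}},
\qquad
\bA(\bH)=|\bI+\bH|^{1/(2k)}(\bI+\bH)^{-1/2}.
\]
Note that $\bh$ takes values in $\cT_+$ and that $\bh(\btheta^*)=\bh(\bgamma^*)=\bzero$.
We standardize the data by $\be=c_\sigma\bz=r\bu$ and $\bW=c_\sigma\bSigma^{-1/2}\bX$.
The first lemma says that $\bg$ parametrizes the constraint.

\begin{lemma}
\label{lem:chart}
We have $|\bV(\bg(\bH))|=|\bA(\bH)|=1$ and $\bg(\bh(\btheta))=\btheta/|\bV(\btheta)|^{1/k}$.
For all $\bb\in\R^q$,
\begin{equation}
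\label{eq:distance}
d\big(\bs;\bbeta^*+\bb,\bV(\bg(\bH))\big)=\sigma(P)\,\|\bA(\bH)(\be-\bW\bb)\|,
\end{equation}
and, as $\bH\to\bzero$,
\begin{equation}
\label{eq:first order}
\bg(\bH)=\bgamma^*+|\bSigma|^{-1/k}\bM^{-1}(\bH)+O(\|\bH\|^2),
\qquad
\bA(\bH)=\bI-\tfrac12\bH+O(\|\bH\|^2).
\end{equation}
\end{lemma}

Our parameter will be $\bet=(\bb,\bH)$, in the Euclidean space $\R^q\times\cT$.
For a loss function $\rho$ and $\tau>0$, let
\[
F_\rho(\bet,\tau)=\rho\big(\tau\|\bA(\bH)(\be-\bW\bb)\|\big),
\]
where the dependence on $\bs$ is suppressed. By~\eqref{eq:distance},
\begin{equation}
\label{eq:Rn chart}
R_n(\bbeta^*+\bb,\bg(\bH))=\Pn F_{\rho_1}(\bet,\tau_n),
\qquad
\tau_n=\sigma(P)/\sigma_n.
\end{equation}
Fix a closed ball $N\subset\R^q\times\cT_+\times(0,\infty)$ with center $(\bzero,1)$.

\begin{lemma}
\label{lem:bound}
Let $\rho$ be even, constant on some interval $[c,\infty)$, and of class $C^p$, where $p\in\{1,2\}$.
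Then $F_\rho$ is of class $C^p$ in $(\bet,\tau)$.
For $1\leq j\leq p$, its partial derivatives of order $j$ are bounded on $N$ by $C(1+\|\bX\|)^j$,
for a constant $C$ that does not depend on $\bs$.
\end{lemma}

Let $\Psi$ and $\dot\Psi$ be the gradient and the Hessian of $F_{\rho_1}$ with respect to $\bet$,
so that the score equation is $\Pn\Psi(\bet,\tau_n)=\bzero$.
Let $\Pi$ be the orthogonal projection onto $\cT$, and let
$\bT=\big(\bW^T\bu,\,\tfrac r2\Pi(\bu\bu^T)\big)\in\R^q\times\cT$.

\begin{lemma}
\label{lem:moments}
For $\rho$ as in Lemma~\ref{lem:bound} and every $\tau>0$,
\begin{equation}
\label{eq:score}
\nabla_{\bet}F_\rho(\bzero,\tau)=-\tau\rho'(\tau r)\bT,
\qquad
\E[\bT\mid r,\bX]=\bzero.
\end{equation}
Under (R), the operator $\bD=\E\dot\Psi(\bzero,1)$ and the covariance operator $\bK$ of $\Psi(\bzero,1)$ are
\begin{equation}
\label{eq:DK}
\bD(\bb,\bH)=\Big(\alpha_1c_\sigma^2\bJ\bb,\ \frac{\gamma_1}{2k}\bH\Big),
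\qquad
\bK(\bb,\bH)=\Big(\frac{\E[\rho_1'(r)^2]}{k}c_\sigma^2\bJ\bb,\ \frac{\E[\rho_1'(r)^2r^2]}{2k(k+2)}\bH\Big).
\end{equation}
\end{lemma}

The covariance structure enters~\eqref{eq:DK} only through the space $\cT$.
This is why a structured covariance is no harder to handle than an unstructured one,
even though the estimators are not affine equivariant.

\section{Asymptotic normality}
\label{sec:normal}
\subsection{Regression and direction}
The following theorem contains Theorem~8 in Lopuha\"a~\cite{lop}.

\begin{theorem}
\label{th:main}
Assume (E), (X), (V), and (R).
Let $\sigma_n$ be positive random variables that converge in probability to a constant $\sigma(P)>0$,
and suppose that $\alpha_1\neq0$ and $\gamma_1\neq0$.
Let $(\bbeta_{1,n},\bgamma_n)$ be local minima of $R_n$ on $\mathfrak{D}$
that converge in probability to $(\bbeta^*,\bgamma^*)$.
Then $\sqrt n(\bbeta_{1,n}-\bbeta^*)$ and $\sqrt n(\bgamma_n-\bgamma^*)$ converge jointly in distribution
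to independent centered normal vectors, with covariance matrices
\begin{equation}
\label{eq:variances}
\frac{\E[\rho_1'(r)^2]}{c_\sigma^2k\alpha_1^2}\,\bJ^{-1}
\qquad\text{and}\qquad
\frac{2\sigma_1}{|\bSigma|^{2/k}}\Big\{\bQ^{-1}-\frac1k\btheta^*(\btheta^*)^T\Big\}.
\end{equation}
\end{theorem}

Let us compare the hypotheses.
Theorem~8 in~\cite{lop} also assumes convergence of the local minima.
Its limit satisfies $\bbeta_1(P)=\bbeta^*$ and $\bV(\bgamma(P))=\bSigma/|\bSigma|^{1/k}$,
so that $\bgamma(P)=\bgamma^*$.
That $\bgamma^*$ is interior to $\Theta$ is implicit there,
since Proposition~1 in~\cite{lop} sets the gradient of the Lagrangian equal to zero.
This cannot be dispensed with: a non-negative estimator of a vanishing variance component
has no non-degenerate centered normal limit.

The remaining hypotheses of Theorem~\ref{th:main} are weaker than those in~\cite{lop}.
We do not require $\sigma_n-\sigma(P)=O_P(n^{-1/2})$, nor that $\sigma_n$ solves~\eqref{def:scale}.
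We do not require $\E\|\by\|^2<\infty$, so the Student distribution with one degree of freedom,
which is used in Section~10 of~\cite{lop}, is covered.
Monotonicity of $\rho_1$ and bounded variation of $\rho_1'(s)/s$ are not needed.
Finally, the rank condition on $\bX$ is replaced by invertibility of $\bJ$,
which~\eqref{eq:variances} presupposes.

\subsection{Variance components and non-linear structures}
The limiting distribution of $\btheta_{1,n}$ does depend on how the scale is estimated.

\begin{corollary}
\label{cor:theta}
In the setting of Theorem~\ref{th:main}, let $\sigma_n$ solve~\eqref{def:scale},
where $\rho_0$ is even, continuously differentiable, and constant on some interval $[c_0,\infty)$.
Suppose that $(\bbeta_{0,n},\btheta_{0,n})=(\bbeta^*,\btheta^*)+O_P(n^{-1/2})$,
that $\E\rho_0(r)=b_0$, and that $m_0=\E[\rho_0'(r)r]>0$.
Then $\sqrt n(\btheta_{1,n}-\btheta^*/c_\sigma^2)$ has a centered normal limit, with covariance matrix
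\[
\frac1{c_\sigma^4}
\Big\{2\sigma_1\bQ^{-1}+\Big(\sigma_3-\frac{2\sigma_1}{k}\Big)\btheta^*(\btheta^*)^T\Big\},
\qquad
\sigma_3=\frac{4\,\E[(\rho_0(r)-b_0)^2]}{m_0^2}.
\]
\end{corollary}

The condition $\E\rho_0(r)=b_0$ is the population version of~\eqref{def:scale}.
For $c_\sigma=1$, the result agrees with Corollary~5 in~\cite{lop}.
For $c_\sigma\neq1$, the powers of $c_\sigma$ printed there should be replaced by the common factor $c_\sigma^{-4}$.
As a check, take $k=1$ and $\bV(\theta)=\theta$.
Then $\theta_{1,n}=\sigma_n^2$, and our formula gives $\sigma^4(P)\sigma_3$,
which matches the limiting variance of $\sigma_n$ in the supplement of~\cite{lop}.

Linearity of $\bV$ is only used to write down the coordinates. It can be relaxed as follows.
\begin{itemize}
\item[(V$'$)]
$\bV$ is of class $C^2$ near an interior point $\bgamma^*$ of $\Theta$, with
$\bV(\bgamma^*)=\bSigma/|\bSigma|^{1/k}$.
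Its partial derivatives $\bL_1,\ldots,\bL_l$ at $\bgamma^*$ are linearly independent,
and $\bSigma=\sum_jt_j\bL_j$ for some $\bt\in\R^l$.
\end{itemize}

\begin{corollary}
\label{cor:nonlinear}
Theorem~\ref{th:main} remains true under (V$'$) instead of (V),
with $\bt$ in place of $\btheta^*$ in~\eqref{eq:variances}.
\end{corollary}

This includes the autoregressive structure with entries $\theta_1\theta_2^{|i-j|}$,
for $k\geq2$, $\theta_1>0$, and $|\theta_2|<1$, to which Theorem~8 in~\cite{lop} does not apply.

\section{Local robustness: the influence function}
\label{sec:IF}
Fix $\bs_0=(\by_0,\bX_0)$ and let $P_\epsilon=(1-\epsilon)P+\epsilon\delta_{\bs_0}$.
The influence function of a functional is its right derivative along $P_\epsilon$ at $\epsilon=0$.
Let $\bz_0=\bSigma^{-1/2}(\by_0-\bX_0\bbeta^*)$ and $u_1(s)=\rho_1'(s)/s$, with $u_1(0)=\rho_1''(0)$.

\begin{corollary}
\label{cor:IF}
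Assume (E), (X), (V), and (R), with $\alpha_1\neq0$ and $\gamma_1\neq0$,
and let $(\bbeta_1(P),\bgamma(P))=(\bbeta^*,\bgamma^*)$.
Suppose that $\bbeta_1(P_\epsilon)$, $\bgamma(P_\epsilon)$, and $\sigma(P_\epsilon)$
tend to their values at $P$, as $\epsilon\downarrow0$. Then
\begin{align*}
\mathrm{IF}(\bs_0;\bbeta_1,P)
&=\frac{u_1(c_\sigma\|\bz_0\|)}{\alpha_1}\,\bJ^{-1}\bX_0^T\bSigma^{-1/2}\bz_0,\\
\mathrm{IF}(\bs_0;\bgamma,P)
&=\frac{k\,u_1(c_\sigma\|\bz_0\|)}{\sigma^2(P)\gamma_1}
\Big\{\bQ^{-1}\bL^T\vc\big(\bSigma^{-1/2}\bz_0\bz_0^T\bSigma^{-1/2}\big)
-\frac{\|\bz_0\|^2}{k}\btheta^*\Big\}.
\end{align*}
\end{corollary}

This recovers Theorem~6 in~\cite{lop}, without assuming that the scale functional has an influence function.

\begin{thebibliography}{99}
\bibitem{cm}
C.~Ciobotaru and C.~Mazza.
Geometrical and statistical properties of M-estimates of scatter on Grassmann manifolds.
arXiv:1812.11605.

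\bibitem{cramer}
H.~Cram\'er.
\emph{Mathematical Methods of Statistics}.
Princeton University Press, 1946.

\bibitem{dps}
L.~D\"umbgen, M.~Pauly, and T.~Schweizer.
M-functionals of multivariate scatter.
\emph{Stat. Surv.}, 9:32--105, 2015.

\bibitem{km}
N.~L. Kudraszow and R.~A. Maronna.
Estimates of MM type for the multivariate linear model.
\emph{J. Multivariate Anal.}, 102:1280--1292, 2011.
Numbering as in arXiv:1004.4883.

\bibitem{lopproj}
H.~P. Lopuha\"a.
Asymptotics of estimators for structured covariance matrices.
arXiv:2407.01974, 2024.

\bibitem{lop}
H.~P. Lopuha\"a.
Multivariate MM-estimators with auxiliary scale for linear models with structured covariance matrices.
arXiv:2511.05134, version of November 2025.

\bibitem{lgr}
H.~P. Lopuha\"a, V.~Gares, and A.~Ruiz-Gazen.
S-estimation in linear models with structured covariance matrices.
\emph{Ann. Statist.}, 51:2415--2439, 2023, with supplement.

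\bibitem{pain}
D.~Paindaveine.
A canonical definition of shape.
\emph{Statist. Probab. Lett.}, 78:2240--2247, 2008.

\bibitem{svw}
M.~Salibi\'an-Barrera, S.~Van Aelst, and G.~Willems.
Principal components analysis based on multivariate MM estimators with fast and robust bootstrap.
\emph{J. Amer. Statist. Assoc.}, 101:1198--1211, 2006.

\bibitem{tt}
K.~S. Tatsuoka and D.~E. Tyler.
On the uniqueness of S-functionals and M-functionals under nonelliptical distributions.
\emph{Ann. Statist.}, 28:1219--1243, 2000.

\bibitem{vdv}
A.~W. van der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem{yohai}
V.~J. Yohai.
High breakdown-point and high efficiency robust estimates for regression.
\emph{Ann. Statist.}, 15:642--656, 1987.
\end{thebibliography}

\section{Supplemental Material}
\label{sec:supp}
Below, $C$ is a finite constant that may change from line to line.

\subsection{Proofs for Section~\ref{sec:score}}

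\begin{proof}[Proof of Lemma~\ref{lem:chart}]
By its definition, $\bA(\bH)$ has determinant one.
Since $\bM$ maps $\btheta^*+\bM^{-1}(\bH)$ to $\bI+\bH$,
\begin{equation}
\label{eq:Vg}
\bV(\bg(\bH))=|\bSigma|^{-1/k}\bSigma^{1/2}\bA(\bH)^{-2}\bSigma^{1/2}.
\end{equation}
This gives $|\bV(\bg(\bH))|=1$ and~\eqref{eq:distance}.
The vector $\bg(\bh(\btheta))$ is a positive multiple of $\btheta$,
and the only such multiple with $|\bV|=1$ is $\btheta/|\bV(\btheta)|^{1/k}$.
Finally, $\tr\,\bH=0$ implies $|\bI+\bH|=1+O(\|\bH\|^2)$, which gives~\eqref{eq:first order}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Let $\phi(\bw)=\rho(\|\bw\|)$. For $s>0$ and a unit vector $\bv$,
\begin{equation}
\label{eq:phi}
\nabla\phi(s\bv)=\rho'(s)\bv,
\qquad
\nabla^2\phi(s\bv)=\frac{\rho'(s)}{s}\bI+\Big(\rho''(s)-\frac{\rho'(s)}{s}\Big)\bv\bv^T,
\end{equation}
where the second formula applies if $p=2$.
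Because $\rho'(0)=0$, these expressions tend to $\bzero$ and $\rho''(0)\bI$ as $s\downarrow0$, uniformly in $\bv$.
Hence $\phi$ is of class $C^p$ on $\R^k$, and its derivatives are bounded and vanish for $\|\bw\|>c$.

Now $F_\rho=\phi(\bw)$, with $\bw=\tau\bA(\bH)(\be-\bW\bb)$,
so we only need to consider points of $N$ at which $\|\bw\|\leq c$.
On $N$, the matrix $\tau\bA(\bH)$, its inverse, and its first two derivatives are bounded.
At the points under consideration we therefore have $\|\be-\bW\bb\|\leq C$,
and the first two derivatives of $\bw$ with respect to $(\bet,\tau)$ are bounded by $C(1+\|\bX\|)$.
The chain rule completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write $\E_{\bu}$ for expectation given $(r,\bX)$.
Odd moments of $\bu$ vanish, $\E_{\bu}[\bu\bu^T]=\bI/k$, and
\[
\E_{\bu}(\bu^T\bH\bu)^2=\frac{2\|\bH\|^2}{k(k+2)},
\qquad \bH\in\cT.
\]
To see the last identity, let $\bx$ be standard normal in $\R^k$.
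Diagonalizing $\bH$ and using $\tr\,\bH=0$ gives $\E(\bx^T\bH\bx)^2=2\|\bH\|^2$.
Moreover, $\bx/\|\bx\|$ is uniform and independent of $\|\bx\|$, and $\E\|\bx\|^4=k(k+2)$.

Fix $\bet=(\bb,\bH)\in\R^q\times\cT$.
By~\eqref{eq:first order}, $\bA(t\bH)=\bI-\frac t2\bH+\frac{t^2}2\bB+o(t^2)$ for some matrix $\bB$, and
\[
0=\log|\bA(t\bH)|=\tfrac{t^2}{2}\big(\tr\,\bB-\tfrac14\|\bH\|^2\big)+o(t^2)
\]
shows that $\tr\,\bB=\|\bH\|^2/4$.
With $\ba=\bW\bb$ and $\bw(t)=\bA(t\bH)(r\bu-t\ba)$, we have $F_\rho(t\bet,\tau)=\phi(\tau\bw(t))$.
At $t=0$,
\[
\bw=r\bu,
\qquad
\bw'=-\ba-\tfrac r2\bH\bu,
\qquad
\bw''=r\bB\bu+\bH\ba.
\]
By~\eqref{eq:phi}, the derivative of $\phi(\tau\bw(t))$ at zero is
$\tau\rho'(\tau r)\bu^T\bw'=-\tau\rho'(\tau r)\langle\bT,\bet\rangle$.
Since $\E_{\bu}[\bu^T\bw']=-r\,\tr(\bH)/(2k)=0$, this proves~\eqref{eq:score}.
The moments of $\bu$ also give
\begin{equation}
\label{eq:averages}
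\begin{gathered}
\E_{\bu}(\bu^T\bw')^2=\frac{\|\ba\|^2}{k}+\frac{r^2\|\bH\|^2}{2k(k+2)},\\
\E_{\bu}\|\bw'\|^2=\|\ba\|^2+\frac{r^2\|\bH\|^2}{4k},
\qquad
\E_{\bu}[\bu^T\bw'']=\frac{r\|\bH\|^2}{4k}.
\end{gathered}
\end{equation}
Here $\ba$ is independent of $r$, and $\E\|\ba\|^2=c_\sigma^2\bb^T\bJ\bb$.
Multiplying the first identity by $\rho_1'(r)^2$ and taking expectations yields
$\langle\bet,\bK\bet\rangle$, as claimed in~\eqref{eq:DK}.
Next, by~\eqref{eq:phi},
\[
\langle\bet,\dot\Psi(\bzero,1)\bet\rangle
=\frac{\rho_1'(r)}{r}\|\bw'\|^2
+\Big(\rho_1''(r)-\frac{\rho_1'(r)}{r}\Big)(\bu^T\bw')^2
+\rho_1'(r)\,\bu^T\bw''.
\]
By~\eqref{eq:averages}, the conditional expectation of the right hand side equals
\[
\Big\{\Big(1-\frac1k\Big)\frac{\rho_1'(r)}{r}+\frac{\rho_1''(r)}{k}\Big\}\|\ba\|^2
+\frac{\rho_1''(r)r^2+(k+1)\rho_1'(r)r}{2k(k+2)}\|\bH\|^2.
\]
Hence $\langle\bet,\bD\bet\rangle=\alpha_1c_\sigma^2\bb^T\bJ\bb+\gamma_1\|\bH\|^2/(2k)$.
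Symmetric operators are determined by their quadratic forms, so~\eqref{eq:DK} follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:normal}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\bH_n=\bh(\bgamma_n)$ and $\bet_n=(\bbeta_{1,n}-\bbeta^*,\bH_n)$.
Then $\bgamma_n=\bg(\bH_n)$ by Lemma~\ref{lem:chart}, and $(\bet_n,\tau_n)\to(\bzero,1)$ in probability.
With probability tending to one, $(\bet_n,\tau_n)\in N$ and $\bgamma_n$ is interior to $\Theta$.
In that case $\bet\mapsto(\bbeta^*+\bb,\bg(\bH))$ maps a neighborhood of $\bet_n$ continuously into $\mathfrak{D}$.
By~\eqref{eq:Rn chart}, $\bet_n$ is then an unconstrained local minimum of $\Pn F_{\rho_1}(\cdot,\tau_n)$, so that
\begin{equation}
\label{eq:taylor}
\bzero=\Pn\Psi(\bet_n,\tau_n)=\Pn\Psi(\bzero,\tau_n)+\bD_n\bet_n,
\qquad
\bD_n=\int_0^1\Pn\dot\Psi(t\bet_n,\tau_n)\,\dd t.
\end{equation}

\emph{The Hessian.}
Let $\omega_\delta$ be the supremum of $\|\dot\Psi(\bet,\tau)-\dot\Psi(\bzero,1)\|$
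over the ball of radius $\delta$ around $(\bzero,1)$.
By Lemma~\ref{lem:bound}, condition (X), and dominated convergence,
\begin{equation}
\label{eq:omega}
\E\omega_\delta\to0,\qquad\text{as }\delta\downarrow0.
\end{equation}
For each small $\delta>0$, we have $\|\bD_n-\Pn\dot\Psi(\bzero,1)\|\leq\Pn\omega_\delta$
with probability tending to one.
The law of large numbers, applied to $\dot\Psi(\bzero,1)$ and to $\omega_\delta$,
now shows that $\bD_n\to\bD$ in probability.

\emph{The scale.}
By~\eqref{eq:score},
$\partial_\tau\Psi(\bzero,\tau)=-\{\rho_1'(\tau r)+\tau r\rho_1''(\tau r)\}\bT$
has mean zero for every $\tau$.
For $\tau\geq1/2$, the factor in braces is bounded and vanishes when $r>2c_1$,
while $\|\bT\|\leq\|\bW\|+r$.
Hence $\E\|\sqrt n\,\Pn\partial_\tau\Psi(\bzero,\tau)\|^2=\E\|\partial_\tau\Psi(\bzero,\tau)\|^2\leq C$.
For $0<\delta\leq1/2$ and all $n$, it follows that
\[
\E\sup_{|\tau-1|\leq\delta}\sqrt n\,\big\|\Pn\Psi(\bzero,\tau)-\Pn\Psi(\bzero,1)\big\|
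\leq\int_{1-\delta}^{1+\delta}\E\big\|\sqrt n\,\Pn\partial_\tau\Psi(\bzero,\tau)\big\|\,\dd\tau
\leq C\delta.
\]
Since $\tau_n\to1$ in probability and $\delta$ is arbitrary, Markov's inequality gives
$\Pn\Psi(\bzero,\tau_n)=\Pn\Psi(\bzero,1)+o_P(n^{-1/2})$.

\emph{The limit.}
By the central limit theorem, $\sqrt n\,\Pn\Psi(\bzero,1)$ is asymptotically $N(\bzero,\bK)$.
The operator $\bD$ is invertible by~\eqref{eq:DK}, so~\eqref{eq:taylor} yields
\begin{equation}
\label{eq:linear}
\sqrt n\,\bet_n=-\bD^{-1}\sqrt n\,\Pn\Psi(\bzero,1)+o_P(1)
\ \stackrel{d}{\longrightarrow}\ N(\bzero,\bD^{-1}\bK\bD^{-1}).
\end{equation}
By~\eqref{eq:DK}, this covariance is block diagonal, which gives the asymptotic independence.
Its first block is the first matrix in~\eqref{eq:variances},
and its second block is $2\sigma_1$ times the identity on $\cT$.
By~\eqref{eq:first order}, the limit of $\sqrt n(\bgamma_n-\bgamma^*)$ is therefore
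$\sqrt{2\sigma_1}\,|\bSigma|^{-1/k}\bM^{-1}(\bG)$, with $\bG$ standard normal on $\cT$.

To find the covariance of $\bM^{-1}(\bG)$, take $\zeta\sim N(0,1)$ independent of $\bG$.
Then $\bG+\zeta\bI/\sqrt k$ is standard normal on the range of $\bM$.
By~\eqref{eq:M}, its pre-image $\bM^{-1}(\bG)+\zeta\btheta^*/\sqrt k$ has a density proportional to
$\exp(-\btheta^T\bQ\btheta/2)$, and hence has covariance $\bQ^{-1}$.
Thus $\bM^{-1}(\bG)$ has covariance $\bQ^{-1}-\btheta^*(\btheta^*)^T/k$,
which gives the second matrix in~\eqref{eq:variances}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
Since $\bh$ is smooth, $\bet_{0,n}=(\bbeta_{0,n}-\bbeta^*,\bh(\btheta_{0,n}))=O_P(n^{-1/2})$.
By Lemma~\ref{lem:chart}, equation~\eqref{def:scale} reads $\Pn F_{\rho_0}(\bet_{0,n},\tau_n)=b_0$.
By~\eqref{eq:score}, the gradient of $F_{\rho_0}$ with respect to $(\bet,\tau)$ at $(\bzero,1)$
has mean $(\bzero,m_0)$.
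Integrate this gradient along the segment from $(\bzero,1)$ to $(\bet_{0,n},\tau_n)$,
and argue as for $\bD_n$, now using Lemma~\ref{lem:bound} with $p=1$.
With $Z_n=\Pn(\rho_0(r)-b_0)=O_P(n^{-1/2})$, we obtain
\[
0=Z_n+o_P(1)\|\bet_{0,n}\|+(m_0+o_P(1))(\tau_n-1),
\]
so that $\tau_n-1=-Z_n/m_0+o_P(n^{-1/2})$.
Because $\btheta_{1,n}=\sigma^2(P)\tau_n^{-2}\bg(\bH_n)$, it follows from~\eqref{eq:first order} that
\[
c_\sigma^2\btheta_{1,n}-\btheta^*=\bM^{-1}(\bH_n)+\frac{2Z_n}{m_0}\btheta^*+o_P(n^{-1/2}).
\]
By~\eqref{eq:score}, $\Psi(\bzero,1)$ is uncorrelated with $\rho_0(r)$.
Hence, by~\eqref{eq:linear} and the central limit theorem, the two terms on the right, multiplied by $\sqrt n$,
have independent normal limits.
Their covariance matrices are $2\sigma_1\{\bQ^{-1}-\btheta^*(\btheta^*)^T/k\}$
and $\sigma_3\btheta^*(\btheta^*)^T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
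Define $\bM$ and $\cT$ from the $\bL_j$ as before, so that~\eqref{eq:M} holds with $\bt$ in place of $\btheta^*$.
Each $\bgamma\in\R^l$ has a unique representation
$\bgamma=\bgamma^*+|\bSigma|^{-1/k}(\bM^{-1}(\bH)+\lambda\bt)$, with $\bH\in\cT$ and $\lambda\in\R$.
Put $\bh(\bgamma)=\bH$. Near $\bgamma^*$,
\[
\bC(\bH,\lambda):=|\bSigma|^{1/k}\bSigma^{-1/2}\bV(\bgamma)\bSigma^{-1/2}
=\bI+\bH+\lambda\bI+O(\|\bH\|^2+\lambda^2),
\]
so that $|\bV(\bgamma)|=1+k\lambda+O(\|\bH\|^2+\lambda^2)$.
By the implicit function theorem, the constraint $|\bV(\bgamma)|=1$ is locally equivalent to
$\lambda=\lambda(\bH)$, for a $C^2$ function with $\lambda(\bH)=O(\|\bH\|^2)$.
Let $\bg(\bH)$ be the corresponding $\bgamma$, and let $\bA(\bH)=\bC(\bH,\lambda(\bH))^{-1/2}$.
These maps are of class $C^2$ on a neighborhood of $\bzero$, which replaces $\cT_+$.
They satisfy $|\bV(\bg(\bH))|=|\bA(\bH)|=1$, \eqref{eq:first order}, and~\eqref{eq:Vg},
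and hence also~\eqref{eq:distance}.
Moreover, $\bg(\bh(\bgamma))=\bgamma$ for all $\bgamma$ near $\bgamma^*$ with $|\bV(\bgamma)|=1$.
No other properties of the coordinates were used in the proofs of Lemmas~\ref{lem:bound}
and~\ref{lem:moments} and of Theorem~\ref{th:main}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:IF}}

\begin{proof}[Proof of Corollary~\ref{cor:IF}]
Let $\bet_\epsilon=(\bbeta_1(P_\epsilon)-\bbeta^*,\bh(\bgamma(P_\epsilon)))$
and $\tau_\epsilon=\sigma(P)/\sigma(P_\epsilon)$, and write $\Psi_0$ for $\Psi$ at the observation $\bs_0$.
As in~\eqref{eq:taylor}, for small $\epsilon$ we have
\[
(1-\epsilon)\E\Psi(\bet_\epsilon,\tau_\epsilon)+\epsilon\Psi_0(\bet_\epsilon,\tau_\epsilon)=\bzero.
\]
Since $\E\Psi(\bzero,\tau_\epsilon)=\bzero$ by~\eqref{eq:score}, it follows from~\eqref{eq:omega} that
$\E\Psi(\bet_\epsilon,\tau_\epsilon)=(\bD+o(1))\bet_\epsilon$.
Together with Lemma~\ref{lem:moments}, this gives
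\[
\frac{\bet_\epsilon}{\epsilon}\to-\bD^{-1}\Psi_0(\bzero,1)
=u_1(c_\sigma\|\bz_0\|)
\Big(\frac1{\alpha_1}\bJ^{-1}\bX_0^T\bSigma^{-1/2}\bz_0,\
\frac{kc_\sigma^2}{\gamma_1}\Pi(\bz_0\bz_0^T)\Big).
\]
The first component is $\mathrm{IF}(\bs_0;\bbeta_1,P)$.
By~\eqref{eq:first order}, $\mathrm{IF}(\bs_0;\bgamma,P)$ is the image of the second component
under $|\bSigma|^{-1/k}\bM^{-1}$.
Now $\Pi$ is the projection onto the range of $\bM$ minus the projection onto $\bI$,
so the normal equations give, for symmetric $\bB$,
\[
\bM^{-1}(\Pi\bB)=\bQ^{-1}\bL^T\vc\big(\bSigma^{-1/2}\bB\bSigma^{-1/2}\big)-\frac{\tr\,\bB}{k}\btheta^*.
\]
Take $\bB=\bz_0\bz_0^T$ and use $c_\sigma^2|\bSigma|^{-1/k}=1/\sigma^2(P)$.
\end{proof}

\end{document}
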